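# What Do Staggered Onsets and Offsets Cost? Exact Minimax Risks and a Tangent Rollout for Time-Averaged Effects of Repeated Algorithm Exposure

Claude

*Autonomous unpublished manuscript*

## Abstract

The stepped double wedge of Wang and Baiocchi identifies the global, immediate, habituation, and skilling effects of algorithm assistance in every period of a trial. We ask how precisely the time averages of these effects can be estimated when the dependence among a decision-maker's outcomes is unknown. We assume only that single outcomes have variance at most $1$, and that a decision-maker's average outcome under a constant assignment has variance at most $v$. For every double wedge, we find the exact finite-sample minimax risk of each effect over all estimators. We then find, up to rounding, the minimax design for the four effects together among all designs, adaptive ones included. It is a double wedge whose rollout is linear, then follows a tangent curve, and then is linear again. For $v\le 1/3$, its risk with $N$ decision-makers tends to $(1+\sqrt2+\kappa\sqrt v)^2/N$ as the number of periods grows, where $\kappa\approx2.066$. For the global effect alone, the risk of a long balanced double wedge is $2/\sqrt{3v}$ times that of a parallel trial when $v\le1/3$, and the loss disappears at $v=1$.

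## 1 Introduction

### 1.1 Motivation

A clinician who works with a decision support tool for months may use it differently on the last day than on the first. Wang and Baiocchi (2026) describe this change with four effects in each period: global, immediate, habituation, and skilling. They estimate these effects with a *stepped double wedge*, in which some decision-makers gain assistance at staggered times and others lose it. Their minimax allocation fixes difference-in-means estimators and minimizes the sum of the period-specific squared errors.

Most trials are too small to say much about a single period. In their review, the median number of decision-makers is 89 and the median number of decisions per decision-maker is 28. A double wedge of that size has fewer than two people per arm. The realistic targets are then time averages, such as the averaged global effect in their simulations.

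Averaging changes the design problem. Serial dependence has no bearing on the variance of a period-specific difference in means, but it governs the variance of an average. It also determines how much a person who switches early reveals about the outcomes they would have had later. We therefore ask: **if a trialist knows only the variances needed to power a parallel trial, what does the double wedge cost, and how should it be laid out and analyzed?**

### 1.2 Contributions

1. **We find the exact minimax risk of each averaged effect in every double wedge (Section 4).** The worst case over covariance matrices reduces to a scalar recursion. We also give an explicit estimator whose variance involves only marginal variances and the variance of a decision-maker's average.
2. **We solve the design problem over all designs and estimators (Section 5).** The solution has an exact trigonometric form for every trial length, and its limiting risk has a closed form when $v\le1/3$.
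3. **We determine the price of staggering relative to a parallel trial (Section 6).** Averaging the period-specific estimators can exceed this price by an unbounded factor.
4. **We remove the need for a decision-maker in every arm when outcomes are bounded (Section 7).**

## 2 Related Work

The closest results are the minimax designs of Basse, Ding, and Toulis (2023) and Wang and Baiocchi (2026). Both fix the estimators and sum losses over periods. Sudijono, Dobriban, and Tchetgen Tchetgen (2026) and Hull (2026) optimize over designs and estimators jointly, but for single-period experiments.

Girling and Hemming (2016) and Xiong et al. (2024) optimize staggered rollouts under parametric outcome models. Kenny et al. (2022) study time-averaged effects in stepped wedges, and Halkiewicz and Alexeev (2026) optimize allocations for them numerically under specified correlation structures. Here the mean curves are unrestricted, and the covariance is constrained only by variance bounds.

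For a *given* outcome distribution, efficient estimation from nested observation patterns is well understood. See Anderson (1957), Roth and Sant'Anna (2023) for staggered rollouts, and Berrett (2024). The expression $\sum_t\nu_t/G_t$ below is the classical efficient variance, and a related expression underlies the randomized truncation of Rhee and Glynn (2015). What we add is its exact worst case and the design that minimizes that worst case. We also use two established devices: saddle points between linear estimators and covariances (Verdú and Poor, 1984), and weighted Helmert contrasts (Lancaster, 1965).

## 3 Notation, Setup, and Assumptions

There are $N$ decision-makers and $T\ge3$ periods. Following Wang and Baiocchi, we assume non-anticipation and no interference between decision-makers. We abbreviate the period-$t$ outcome under history $\mathbf z$ to $Y_t(\mathbf z)$. We average over periods $2,\dots,T$, which are the periods in their loss, and put $K=T-1$ and $\omega=1/K$.

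For a starting condition $j\in\{0,1\}$, define the *sustained* and *switch* outcomes
$$A^j_t=Y_{t+1}(j,\dots,j)\quad(1\le t\le K),\qquad B^j_u=Y_{u+2}(j,\dots,j,1-j)\quad(0\le u<K).$$
Let $\bar A^j$ and $\bar B^j$ be their time averages, with expectations $a_j$ and $b_j$. The averaged global, immediate, habituation, and skilling effects are
$$\bar\tau=a_1-a_0,\qquad \bar\delta=b_0-a_0,\qquad \bar\Delta=a_1-b_0,\qquad \bar\lambda=b_1-a_0 .$$

**Assumption 3.1 (Variance bounds).** The decision-makers' potential outcome schedules are i.i.d. For a given $v\in(0,1]$ and all $j,t,u$,
$$\operatorname{Var}(A^j_t)\le1,\qquad \operatorname{Var}(B^j_u)\le 1,\qquad \operatorname{Var}(\bar A^j)\le v.$$

Worst cases are taken over the class $\mathcal P(v)$ of such laws. The bound $1$ only fixes the scale. The number $v$ is the one used to power a parallel trial, which estimates $\bar\tau$ with worst-case variance $4v/N$. For example, unit variances and exchangeable correlation $\rho$ correspond to $v=\rho+(1-\rho)/K$. As in Wang and Baiocchi's minimax theorem, mediation by a binary decision is not used to narrow the class.

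A *design* may assign any binary trajectories. Each assignment may depend on all outcomes observed so far and on independent randomization. A decision-maker is in *wedge* $j$ and *arm* $u$ if they start in condition $j$ and first switch in period $u+2$. Arm $K$ never switches. Arm $u$ reveals $A^j_1,\dots,A^j_u$ and, if $u<K$, also $B^j_u$.

A *double wedge* is completely randomized, with fixed positive counts $n^j=(n^j_0,\dots,n^j_K)$ and at most one switch per person. Within a wedge we drop $j$ and write
$$G_t=\sum_{u\ge t}n_u,\qquad G_{K+1}=0,\qquad \Psi(n)=\omega^2\sum_{u<K}\frac1{n_u}.$$

## 4 How precise is a given double wedge? Exact risks under unknown dependence

**Definition 4.1 (Feasible profiles).** For $\nu\in[0,\infty)^K$, set $q_0=0$ and
$$r_t=\sqrt{q_{t-1}^2+\nu_t},\qquad q_t=(r_t-\omega)_+ . \tag{1}$$
Let $\mathcal N(v)=\{\nu: q_K=0,\ \sum_t\nu_t\le v\}$ and
$$\Phi(n)=\max_{\nu\in\mathcal N(v)}\sum_{t=1}^K\frac{\nu_t}{G_t}.$$

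Here $\nu_t$ represents the variance of the news about $\bar A$ carried by $A_t$. Late news is costly because few people are still unswitched. It is also limited, because each remaining period contributes at most $\omega$ in standard deviation. Lemma A.1 shows that $\mathcal N(v)$ is convex and consists of exactly the possible profiles.

**Theorem 4.1 (Exact risks).** In any double wedge, the minimax mean squared errors over all estimators are
$$\bar\tau:\ \Phi(n^0)+\Phi(n^1),\qquad \bar\Delta:\ \Psi(n^0)+\Phi(n^1),\qquad \bar\lambda:\ \Phi(n^0)+\Psi(n^1),$$
$$\bar\delta:\ \min_{n'}\{\Phi(n')+\Psi(n^0-n')\}.$$
The last minimum is over real vectors with $0\le n'_u<n^0_u$ for $u<K$ and $n'_K=n^0_K$. Each risk is attained by a linear unbiased estimator.

*Proof.* See Appendix A.2.

The following estimator shows how a trial can be analyzed without knowing the serial dependence.

**Proposition 4.1 (Helmert estimator).** Fix $1\le k\le K$. For $u\ge k$, put $y_u=1-G_u/G_k$ and
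$$\psi_u=\omega\Big(\frac1{G_k}\sum_{t<u}A_t+\frac{y_{u+1}}{n_u}A_u\Big).$$
For every vector $A$,
$$\sum_{u\ge k}n_u\psi_u=\bar A,\qquad \sum_{u\ge k}n_u\psi_u^2=\frac{\bar A^2}{G_k}+\omega^2\sum_{u\ge k}\frac{y_uy_{u+1}}{n_u}A_u^2. \tag{2}$$
Hence the sum of $\psi_u$ over the members of arms $u\ge k$ is unbiased for $a$, with variance exactly
$$\frac{\operatorname{Var}(\bar A)}{G_k}+\omega^2\sum_{u\ge k}\frac{y_uy_{u+1}}{n_u}\operatorname{Var}(A_u).$$

*Proof.* See Appendix A.2.

## 5 Which design is best? A tangent double wedge

The *risk* of a design and estimator is now the sum of the mean squared errors for $\bar\tau,\bar\delta,\bar\Delta,\bar\lambda$. Define
$$(c_0,\alpha_0,\gamma_0)=(\tfrac52,\tfrac45,\tfrac12),\qquad (c_1,\alpha_1,\gamma_1)=(2,\tfrac12,0),\qquad \beta_j=\alpha_j\gamma_j^2,$$
$$J_j(n,\nu)=\sum_t\nu_t\Big(\frac1{G_t}+\frac{\beta_j}{n_K}\Big)+\alpha_j\Psi(n),\qquad R_j=\min_{n>0,\ G_0=1}\ \max_{\nu\in\mathcal N(v)}J_j(n,\nu).$$
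Let $n^{j*}$ solve this convex program, and put
$$R^*=\big(\sqrt{c_0R_0}+\sqrt{c_1R_1}\big)^2,\qquad \pi_j=\sqrt{c_jR_j/R^*}.$$

**Theorem 5.1 (Minimax design).** For all $N$, $T$, and $v$:

(a) Every design and estimator has worst-case risk at least $R^*/N$.

(b) If the counts $N\pi_jn^{j*}_u$ are integers, the double wedge with these counts attains $R^*/N$ with a linear unbiased estimator. For any $N>2T$, a rounded version has risk at most $R^*/(N-2T)$.

(c) For $n=n^{j*}$, there are indices $1\le k\le k'\le K-1$ such that
$$n_0=\dots=n_{k-1}\le n_k\le\dots\le n_{k'}=\dots=n_{K-1}.$$
Moreover, there are $\ell>0$ and *equally spaced* angles $\theta_k,\dots,\theta_{k'}\in[0,\pi/2)$ such that
$$G_t=\big(1-\sqrt{\alpha_j}\tan\theta_t\big)/\ell\qquad(k\le t\le k').$$

*Proof.* See Appendix A.3.

We next describe an explicit rollout in rescaled time $s\in[0,1]$. Dropping $j$, let
$$e(y)=1-\sqrt\alpha\arctan\frac y{\sqrt\alpha}-\frac{\alpha y(1-y)}{\alpha+y^2},$$
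$$H(y)=\int_0^y\frac{4\alpha x(1-x)^2}{(\alpha+x^2)^3}\,dx=\frac{e(y)}\alpha-\frac{\alpha(1-y)^2}{(\alpha+y^2)^2}.$$
Let $\bar y\in(0,1]$ solve
$$\beta H(\bar y)=\frac{\alpha(1-\bar y)^4}{(\alpha+\bar y^2)^2}. \tag{3}$$
There is exactly one solution, since the left side is nondecreasing from zero and the right side decreases strictly to zero. Put
$$C=\sqrt{\frac{H(\bar y)}v},\qquad s_0=1-\frac{1-e(\bar y)}{\alpha C},\qquad s_1=1-\frac{\bar y(1-\bar y)}{C(\alpha+\bar y^2)},\qquad \kappa_j=\frac{e(\bar y)}{\sqrt{\alpha H(\bar y)}}.$$
Numerically:

| Wedge | $\bar y$ | $\kappa_j$ | $s_0$ |
|---|---|---|---|
| Onset ($j=0$) | 0.488 | 0.797 | $1-1.578\sqrt v$ |
| Offset ($j=1$) | 1 | 0.570 | $1-1.677\sqrt v$ |

In particular, $s_0>0$ in both wedges when $v\le1/3$.

**Definition 5.1 (Tangent rollout).** Let $y(s)=\sqrt\alpha\tan\{C\sqrt\alpha(s-s_0)\}$ on $[s_0,s_1]$, extended continuously by $0$ before this interval and by $\bar y$ after it. Up to normalization, switches occur at rate $p(s)=C(\alpha+y(s)^2)$, and a mass $g=(1-\bar y)^2$ never switches. The discrete version is
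$$n_0=\omega p(0),\qquad n_u=\int_{(u-1)\omega}^{u\omega}p(s)\,ds+g\,\mathbf 1\{u=K\}\quad(1\le u\le K). \tag{4}$$

**Theorem 5.2 (Closed-form risk).** Let $v\le1/3$ and $\kappa=\sqrt{c_0}\,\kappa_0+\sqrt{c_1}\,\kappa_1\approx2.066$. For every $T$,
$$1+\sqrt2+\kappa\sqrt v\ \le\ \sqrt{R^*}\ \le\ (1+\sqrt2)\frac T{T-1}+\kappa\sqrt v .$$
The upper bound remains valid when each $n^{j*}$ is replaced by the normalized allocation (4).

*Proof.* See Appendix A.4.

**Example 5.1.** For $v=0.1$ and a long trial, the design is as follows.

| | Onset wedge | Offset wedge |
|---|---|---|
| Share of decision-makers | 59% | 41% |
| Interval on which switching accelerates | $[0.50,\,0.85]$ | $[0.47,\,1]$ |
| Final switching rate ÷ initial rate | 1.30 | 3 |
| Share of the wedge that never switches | 16% | tends to 0 |

The never-assisted group stays large because it supplies the baseline for the contrast $b_0-\gamma_0a_0$. The offset wedge needs no such baseline, since $\gamma_1=0$.

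## 6 Comparing designs and analyses

### 6.1 The price of staggering (double wedge versus a parallel trial)

Wang and Baiocchi measure the loss from staggering by the fraction of decision-makers still unswitched in each period. For the averaged global effect, the worst-case loss can be computed. Define
$$\varphi(v)=\begin{cases}2\sqrt{v/3},& v\le1/3,\\ 1-\frac34(1-v)^2,& v\ge1/3.\end{cases}$$

**Theorem 6.1 (Balanced double wedge).** With $N/(2T)$ decision-makers in every arm, the minimax mean squared error $R_\tau$ for $\bar\tau$ satisfies
$$\varphi(v)-\frac2{T-1}\ \le\ \frac{T-1}{T}\cdot\frac{NR_\tau}4\ \le\ \varphi(v).$$

*Proof.* See Appendix A.4.

In a long trial, staggering therefore replaces $4v/N$ by $4\varphi(v)/N$. At $v=1$ there is no loss, although on average only half of the sustained outcomes are observed. For $v\le1/3$, the risk is $2/\sqrt3$ times the geometric mean of the parallel-trial risk $4v/N$ and the one-decision risk $4/N$.

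### 6.2 The price of the analysis (minimax versus period-specific estimators)

Averaging the period-specific sample means estimates $a$ with variance
$$\omega^2\sum_{s,t}\frac{\operatorname{Cov}(A_s,A_t)}{G_{\min(s,t)}}=\frac{\operatorname{Var}(\bar A)}{G_1}+\sum_{t\ge2}\Big(\frac1{G_t}-\frac1{G_{t-1}}\Big)\operatorname{Var}\Big(\omega\sum_{s\ge t}A_s\Big).$$
Take a balanced design with arm size $m$ and $K$ even. Let $A_t=X$ for $t\le K/2$ and $A_t=-X$ afterwards, where $\operatorname{Var}(X)=1$. Then $\bar A=0$, so this law is allowed for every $v$.

The term with $i=K-t+1\le K/2$ equals $i/\{(i+1)mK^2\}\ge1/(2mK^2)$. Summing over both wedges, the variance for $\bar\tau$ exceeds $1/N$ however small $v$ is. By Theorem 6.1, the minimax risk is $O(\sqrt v/N)$.

## 7 Considerations for implementation in small trials

Fixed counts require $N\ge2T$. For bounded outcomes, such as the correctness of a decision coded as $\pm1$, switch times can instead be sampled from the tangent rollout.

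**Proposition 7.1 (Fewer decision-makers than arms).** Suppose Assumption 3.1 holds with $v\le1/3$, and all outcomes lie in $[-1,1]$. For every $T$ and every $N>6$, there are a nonadaptive design with at most one switch per person and an explicit unbiased estimator with risk at most
$$\frac1{N-6}\Big((1+\sqrt2)\frac T{T-1}+\kappa\sqrt v\Big)^2 .$$

*Proof.* See Appendix A.4, which gives the design and estimator.

## 8 Conclusion

Under the variance bounds used to plan a parallel trial, no adaptive design or nonlinear estimator improves in the worst case on a suitably shaped double wedge, apart from rounding. The optimal shape accelerates along a tangent curve. The choice of estimator also matters, since averaging period-specific estimates can be arbitrarily inefficient.

The results concern population effects and worst-case dependence. A trialist who trusts a specific covariance model can do better. Our lower bounds use Gaussian outcomes, so for binary outcomes, or under mediation by a binary decision, only the upper bounds are established. Sharp constants for those classes and for finite-population effects remain open.

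## Appendix A: Proofs

We use Sion's (1958) theorem in the following form. For a continuous convex–concave function on a product of convex sets, one of which is compact, the infimum and supremum may be interchanged.

### A.1 Profiles, estimators, and priors

For a centered vector $A$, let $P_t$ be the $L^2$ projection onto the span of $A_1,\dots,A_t$, with $P_0=0$. Put $D_t=P_t\bar A-P_{t-1}\bar A$. The *profile* of $A$ is $\nu_t=\operatorname{Var}(D_t)$.

**Lemma A.1.** The profiles allowed by Assumption 3.1 are exactly the elements of $\mathcal N(v)$. Each is realized by a Gaussian $A$ such that $A_1,\dots,A_t$ and $D_1,\dots,D_t$ have the same span for all $t$. The set $\mathcal N(v)$ is compact and convex, and lowering a coordinate toward zero preserves membership.

*Proof.* Let $Q_t=P_t(\omega\sum_{s>t}A_s)$. Then $Q_{t-1}+D_t=\omega A_t+Q_t$, and the two terms on the left are orthogonal. Hence
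$$\|Q_t\|\ge\big(\sqrt{\|Q_{t-1}\|^2+\nu_t}-\omega\big)_+.$$
By induction $\|Q_t\|\ge q_t$, so $Q_K=0$ forces $q_K=0$. Also $\sum_t\nu_t=\operatorname{Var}(\bar A)\le v$.

Conversely, given $\nu\in\mathcal N(v)$, take independent $D_t\sim N(0,\nu_t)$ and define
$$Q_0=0,\qquad A_t=\frac{Q_{t-1}+D_t}{\max(r_t,\omega)},\qquad Q_t=Q_{t-1}+D_t-\omega A_t.$$
Inductively, $\|Q_{t-1}+D_t\|=r_t$, $\|A_t\|\le1$, and $\|Q_t\|=q_t$. Since $Q_t$ is a multiple of $A_t$, the spans agree. Since $Q_K=0$, we have $\bar A=\sum_tD_t$, so the profile is $\nu$.

Finally, $x\mapsto(\sqrt x-\omega)_+^2$ is continuous, convex, and nondecreasing. By (1), $q_K^2$ has the same three properties as a function of $\nu$. ∎

**Lemma A.2.** Let $n\ge0$, $n_K>0$, and $d\ge0$. There are linear forms $L_u$ in $A_1,\dots,A_u$, with $L_u=0$ when $n_u=0$ and $\sum_uL_u=\bar A$, such that throughout $\mathcal P(v)$,
$$\sum_{u:\,n_u>0}\frac{\operatorname{Var}(L_u)}{n_u}+d\operatorname{Var}(\bar A)\le\max_{\nu\in\mathcal N(v)}\sum_t\nu_t\Big(\frac1{G_t}+d\Big).$$

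*Proof.* For a fixed covariance, take $L_u=n_u\sum_{t\le u}D_t/G_t$. If the covariance is singular, $\bar A-\sum_uL_u$ may be a nonzero form of variance zero, and we add it to $L_K$. The left side then equals $\sum_t\nu_t(1/G_t+d)$, which satisfies the bound by Lemma A.1.

The left side is convex in the forms and linear in the covariance, which ranges over a compact convex set. Sion's theorem thus bounds the infimum over forms of the worst case. This infimum is attained, because the allowed covariance $v\,\mathrm{Id}$ makes the worst case coercive. ∎

The corresponding unbiased estimator $\hat a$ is the sum over $u$ of the mean of $L_u$ in arm $u$. Its variance is $\sum_u\operatorname{Var}(L_u)/n_u$.

**Lemma A.3.** For each wedge, fix $\nu\in\mathcal N(v)$, real numbers $\gamma,f_t,h_t$, and positive $z_0,\dots,z_{K-1}$ with $z_u^2\ge\sum_{t\le u}h_t^2\nu_t$. Put
$$x_u^2=\sum_{t\le u}f_t^2\nu_t,\qquad z_K^2=\sum_{t\le K}h_t^2\nu_t.$$
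For each $\varepsilon>0$ there is a prior on $\mathcal P(v)$ with the following properties under every design. The pairs $(a_0,b_0)$ and $(a_1,b_1)$ are independent a posteriori. In each wedge, with realized arm counts $\tilde n_u$,
$$\operatorname{Var}(a\mid\text{data})\ge2\sum_tf_t\nu_t-\sum_u\tilde n_ux_u^2-\varepsilon,$$
$$\operatorname{Var}(b-\gamma a\mid\text{data})\ge2\Big(\omega\sum_{u<K}z_u+\gamma\sum_th_t\nu_t\Big)-\sum_u\tilde n_uz_u^2-\varepsilon.$$

*Proof.* We construct the two wedges independently. Take the Gaussian $A$ of Lemma A.1. For $u<K$, take independent centered Gaussians $E_u$, independent of $A$, with variances $z_u^2-\sum_{t\le u}h_t^2\nu_t$. Set
$$B_u=\frac{E_u-\sum_{t\le u}h_tD_t}{z_u},\qquad S=\Big(\sum_tf_tD_t,\ \sum_{u<K}E_u-\sum_th_tD_t\Big).$$
Each $B_u$ has variance one. All other potential outcomes are set to zero.

Arm $u$ reveals exactly $D_1,\dots,D_u$ and, if $u<K$, also $E_u$. Let $S^u$ be the conditional expectation of $S$ given these variables. Its two coordinates have variances $x_u^2$ and $z_u^2$.

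Tilt the law by $\exp(\xi^\top S)$, where $\xi\in\mathbb R^2$. This shifts the mean of each outcome $Y$ by $\operatorname{Cov}(Y,S)\xi$ and preserves covariances, so the law stays in $\mathcal P(v)$.

Given the design's randomization, the event that it produces particular trajectories depends only on the outcomes those trajectories reveal. The likelihood ratio is therefore a product over the two wedges of
$$\exp\Big(\xi^\top\sum_iS_i^{u_i}-\tfrac12\xi^\top M\xi\Big),\qquad M=\sum_u\tilde n_u\operatorname{Cov}(S^u),$$
where $i$ runs over the members of the wedge. Independent $N(0,\varepsilon^{-1}\mathrm{Id})$ priors give independent posteriors with covariances $(M+\varepsilon\,\mathrm{Id})^{-1}$.

For any vector $w$ and coordinate $i$, completing the square gives
$$w^\top(M+\varepsilon\,\mathrm{Id})^{-1}w\ge2w_i-M_{ii}-\varepsilon.$$
Apply this to $w=\operatorname{Cov}(S,\bar A)$ with $i=1$, and to $w=\operatorname{Cov}(S,\bar B-\gamma\bar A)$ with $i=2$, using $\operatorname{Cov}(S_2,B_u)=z_u$. ∎

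Worst-case mean squared error is at least the expected posterior variance. Letting $\varepsilon\to0$ therefore turns Lemma A.3 into minimax lower bounds.

### A.2 Risks of a given design

*Proof of Theorem 4.1.* Lemma A.2 with $d=0$ estimates $a$ with variance at most $\Phi(n)$. The sum over $u<K$ of the arm means of $\omega B_u$ estimates $b$ with variance at most $\Psi(n)$. The wedges are independent samples, so the upper bounds for $\bar\tau,\bar\Delta,\bar\lambda$ follow.

For the lower bounds, apply Lemma A.3 with a profile attaining $\Phi(n)$ and with $f_t=1/G_t$, $h_t=\gamma=0$, and $z_u=\omega/n_u$. The two posterior variances are at least $\Phi(n)-\varepsilon$ and $\Psi(n)-\varepsilon$.

For $\bar\delta$, write $n=n^0$ and take the forms $L_u$ of Lemma A.2 for $n'$. Sum the arm means of $\omega B_u-L_u$, with $B_K=0$. For $u<K$, Cauchy–Schwarz gives
$$\frac{\operatorname{Var}(\omega B_u-L_u)}{n_u}\le\frac{\omega^2}{n_u-n_u'}+\frac{\operatorname{Var}(L_u)}{n'_u},$$
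where the last term is omitted if $n_u'=0$. Since $n'_K=n_K$, this proves the upper bound.

For the lower bound, take a saddle point $(n',\nu)$ of $\sum_t\nu_t/G'_t+\Psi(n-n')$, and call its value $V$. A saddle point exists by Sion's theorem, because $\mathcal N(v)$ is compact and the function diverges as any $n'_u\uparrow n_u$ with $u<K$. Put $h_t=1/G'_t$, $z_u=\omega/(n_u-n'_u)$, and $\gamma=1$. Optimality of $n'$ gives $z_u^2\ge\sum_{t\le u}h_t^2\nu_t$, with equality when $n'_u>0$. Consequently
$$\sum_un_uz_u^2=\Psi(n-n')+\sum_t\frac{\nu_t}{G'_t}=V=\omega\sum_{u<K}z_u+\sum_th_t\nu_t.$$
Lemma A.3 gives the lower bound $V$. ∎

*Proof of Proposition 4.1.* Write $\ell=1/G_k$. In $\omega^{-1}\sum n_u\psi_u$, the coefficient of $A_t$ is $\ell G_k=1$ if $t<k$, and $y_{t+1}+\ell G_{t+1}=1$ otherwise.

Now consider the matrix of the quadratic form $\omega^{-2}\sum n_u\psi_u^2$. For $s\le t<k$, its $(s,t)$ entry is $\ell^2G_k=\ell$. For $s<t$ with $t\ge k$, the entry is $\ell y_{t+1}+\ell^2G_{t+1}=\ell$. For $s=t\ge k$, it is
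$$\frac{y_{t+1}^2}{n_t}+\ell^2G_{t+1}=\ell+\frac{y_ty_{t+1}}{n_t},$$
because $y_{t+1}-y_t=\ell n_t$. This proves (2). Applying (2) to $A-\mathbb EA$ gives the variance. ∎

### A.3 Minimax design

*Proof of Theorem 5.1.* If $(a_0,b_0)$ and $(a_1,b_1)$ are independent random pairs, expanding shows that the variances of the four contrasts sum to
$$\sum_jc_j\{\operatorname{Var}(a_j)+\alpha_j\operatorname{Var}(b_j-\gamma_ja_j)\}. \tag{5}$$
We apply this identity both to estimators and to posterior distributions.

*Part (b).* Estimate $a$ using Lemma A.2 with $d=\beta/n_K$. Estimate $b-\gamma a$ by the sum of the arm means of $\omega B_u$, minus $\gamma$ times the mean of $\bar A$ in arm $K$. The latter estimator has variance at most $\Psi(n)+\gamma^2\operatorname{Var}(\bar A)/n_K$.

By (5), the risk is at most $\sum_jc_j\max_\nu J_j(n^j,\nu)$. Since $J_j$ is homogeneous of degree $-1$ in $n$, the stated counts give $\sum_jc_jR_j/(N\pi_j)=R^*/N$. For general $N>2T$, the counts $\lceil(N-2T)\pi_jn_u^{j*}\rceil$ total at most $N$, and $J_j$ is nonincreasing in each count.

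*Part (a).* The function $\max_\nu J$ diverges at the boundary of the simplex. For $n_K\to0$, this follows from the feasible profile $(0,\dots,0,\min(v,\omega^2))$. Hence $J$ has a saddle point $(n,\nu)$ with $n=n^{j*}>0$.

Choose $f_t=1/G_t$, $h_t=\gamma/n_K$, and $z_u=\omega/n_u$ for $u<K$. In the notation of Lemma A.3, $-\partial J/\partial n_u=x_u^2+\alpha z_u^2$ for every $u$. Stationarity on the simplex and homogeneity give
$$x_u^2+\alpha z_u^2=R_j\qquad(0\le u\le K). \tag{6}$$
Since $x_u^2\le x_K^2$, we have $z_u^2\ge z_K^2$. The hypothesis of Lemma A.3 therefore holds.

Apply that lemma with $f,h,z$ divided by $N\pi_j$. If $\tilde N_j$ people end up in wedge $j$, then by (5) the posterior expected loss is at least
$$\sum_jc_jR_j\Big(\frac2{N\pi_j}-\frac{\tilde N_j}{N^2\pi_j^2}\Big)-O(\varepsilon)=\frac{R^*}N-O(\varepsilon).$$
The equality uses $c_jR_j=R^*\pi_j^2$ and $\tilde N_0+\tilde N_1=N$.

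*Part (c).* Differencing (6) gives
$$\frac{\nu_t}{G_t^2}=\alpha\omega^2\Big(\frac1{n_{t-1}^2}-\frac1{n_t^2}\Big)\qquad(1\le t<K). \tag{7}$$
Thus $n_{t-1}\le n_t$, with strict inequality exactly on $\mathcal T=\{t<K:\nu_t>0\}$. If $|\mathcal T|\le1$, the claim holds with $k=k'$. Assume $|\mathcal T|\ge2$.

The profile $0$ satisfies $\sum_t\nu_t\le v$ strictly, so this constraint has a Lagrange multiplier. Hence, for some real $\ell$, the profile $\nu$ maximizes $\sum_tw_t\nu_t$ over $\{\nu\ge0:q_K=0\}$, where $w_t=1/G_t-\ell$. The sequence $w$ is strictly increasing. It is nonnegative on $\mathcal T$, since coordinates of $\nu$ can be lowered.

In the coordinates $r_t$ of (1), with $r_0=0$, the constraints are $r_t\ge(r_{t-1}-\omega)_+$ and $r_K\le\omega$. The objective separates:
$$\sum_tw_t\nu_t=\sum_{t<K}\{w_tr_t^2-w_{t+1}(r_t-\omega)_+^2\}+w_Kr_K^2. \tag{8}$$
Put $y_t=1-\ell G_t$. If $w_t\ge0$ and $t<K$, the $t$-th term is maximized at
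$$\hat r_t=\frac{\omega w_{t+1}}{w_{t+1}-w_t}=\frac{\omega y_{t+1}G_t}{n_t}=\omega+\frac{\omega y_tG_{t+1}}{n_t}. \tag{9}$$
The term decreases strictly after $\hat r_t$. If $w_t>0$, it also increases strictly before $\hat r_t$. This gives two rules.

- If $t\in\mathcal T$, then $r_t$ can be lowered, so $r_t\le\hat r_t$.
- If $t+1\in\mathcal T$, then $r_t$ can be raised, so $r_t\ge\hat r_t$ when $w_t>0$. Consequently $q_t\ge\hat r_t-\omega$ whenever $w_t\ge0$, the case $w_t=0$ being trivial.

Let $s<t$ be consecutive elements of $\mathcal T$. The rules give $\hat r_t\ge r_t>q_{t-1}\ge\hat r_{t-1}-\omega$. By (9), $y_{t+1}/n_t>y_{t-1}/n_{t-1}$. Since $n_t>n_{t-1}$ and $y_{t-1}\ge0$, it follows that $y_{t+1}>y_{t-1}$, and so $\ell>0$.

Suppose $t>s+1$. Then $w_{t-1}>0$, so $r_{t-1}\ge\hat r_{t-1}>0$. As $\nu$ vanishes strictly between $s$ and $t$,
$$\hat r_s-\hat r_{t-1}\ge r_s-r_{t-1}=(t-1-s)\omega.$$
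But $n_s=\dots=n_{t-1}$, so (9) gives $\hat r_i-\hat r_{i+1}=\omega(1-2\ell G_{i+1})<\omega$ for $s\le i<t-1$. This contradiction shows that $\mathcal T$ is an interval $\{k,\dots,k'\}$.

For $k<t<k'$, the rules now give $r_t=\hat r_t$ and $q_{t-1}=\hat r_{t-1}-\omega$. Substituting $\nu_t=r_t^2-q_{t-1}^2$ into (7) yields
$$\frac{\alpha+y_{t+1}^2}{n_t^2}=\frac{\alpha+y_{t-1}^2}{n_{t-1}^2}.$$
Write $y_t=\sqrt\alpha\tan\theta_t$, so that
$$\ell n_t=\frac{\sqrt\alpha\sin(\theta_{t+1}-\theta_t)}{\cos\theta_t\cos\theta_{t+1}}.$$
The preceding equation becomes $\sin(\theta_{t+1}-\theta_t)=\sin(\theta_t-\theta_{t-1})$. The angles increase within $[0,\pi/2)$, so they are equally spaced. ∎

### A.4 Closed forms

**Lemma A.4.** Let $W:[0,1)\to[0,\infty)$ be continuous and piecewise $C^1$, with $W=0$ before some $s_0\in[0,1)$ and $W'>0$ afterwards. Put $\mu=W/W'$ from $s_0$ on and $\mu=0$ before. Suppose that $\mu$ is Lipschitz, $\mu'\ge-1$, $\mu(1)=0$, and $W\mu$ is bounded. Let $\Gamma$ be the measure with an atom $\mu(0)^2$ at zero and density $2\mu(1+\mu')$. Then:

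(i) $\Gamma$ has mass $2\int\mu$, and $\int W\,d\Gamma=\int W\mu$.

(ii) The masses that $\Gamma$ gives to the bins $[0,\omega],(\omega,2\omega],\dots,(1-\omega,1]$ form a vector with $q_K=0$.

(iii) Put $W_t=W((t-1)\omega)$ and $W_{K+1}=\infty$. Every $\nu\ge0$ with $q_K=0$ satisfies
$$\sum_{t\le K}W_t\nu_t\le\sum_{t\le K:\,W_t>0}\frac{\omega^2}{1/W_t-1/W_{t+1}}\le\int W\,d\Gamma.$$

*Proof.* The density is $(\mu^2)'+2\mu$. Integration by parts and $W'\mu^2=W\mu$ give (i).

For (ii), we show by induction that $q_t\le\mu(t\omega)$. The induction hypothesis, or the atom when $t=1$, gives
$$r_t^2\le\mu(t\omega)^2+2\int_{(t-1)\omega}^{t\omega}\mu\le(\mu(t\omega)+\omega)^2,$$
where the second step uses $\mu'\ge-1$.

For the first inequality in (iii), maximize each term of (8), with $W$ in place of $w$ and $r_K\le\omega$. For the second, integrate over bin $t$ and use Cauchy–Schwarz:
$$\frac1{W_t}-\frac1{W_{t+1}}\ge\int\frac{W'}{W^2}\ge\frac{\omega^2}{\int W\mu}.\qquad∎$$

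*Proof of Theorem 6.1.* With arm size $m$, we have $G_t=Km(1-(t-1)\omega)$ and $R_\tau=2\Phi$. We must show that $\varphi(v)-2\omega\le Km\Phi\le\varphi(v)$.

Take $\ell=(3v)^{-1/2}$ if $v\le1/3$, and $\ell=\frac32(1-v)$ otherwise. Apply Lemma A.4 to
$$W(s)=\Big(\frac1{1-s}-\ell\Big)_+,\qquad \mu(s)=(1-s)\big(1-\ell(1-s)\big)_+.$$
Direct integration shows that $\Gamma$ has mass $v$ and that
$$\int\frac{d\Gamma}{1-s}=\ell v+\int W\mu=\varphi(v),\qquad\int\frac{d\Gamma}{(1-s)^2}=2-(1-\ell)_+^2.$$
Since $Km/G_t\le\ell+W_t$, part (iii) gives the upper bound. For $s<1$ in bin $t$,
$$\frac{Km}{G_t}\ge\frac1{1-s+\omega}\ge\frac1{1-s}-\frac\omega{(1-s)^2}.$$
The profile from part (ii) then gives the lower bound. ∎

*Proof of Theorem 5.2.* Work in one wedge, and let $G(s)=g+\int_s^1p$. On $[s_0,s_1]$ we have $y'=p$, and $G(s_1)=1-\bar y$. Thus $G=1-y$ on this interval, and $G(0)=1+C\alpha s_0=C\alpha+e(\bar y)$. When $\beta=0$, we have $s_1=1$ and $g=0$, and terms containing $\beta$ below are omitted.

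Define $W$ and the resulting $\mu$ by

| | $s\le s_0$ | $s_0\le s<s_1$ | $s_1\le s<1$ |
|---|---|---|---|
| $W$ | $0$ | $y/(1-y)$ | $\dfrac{\bar y(1-s_1)}{(1-\bar y)(1-s)}$ |
| $\mu$ | $0$ | $y(1-y)/p$ | $1-s$ |

Both functions are continuous. On the middle interval, $1+\mu'=2\alpha(1-y)/(\alpha+y^2)\ge0$, so Lemma A.4 applies. The measure $\Gamma$ is supported on that interval, where
$$d\Gamma=C^{-2}H'(y)\,dy=-G^2\,d(\alpha/p^2).$$
Hence $\Gamma$ has mass $v$. With $I=\alpha/p(0)^2=1/(\alpha C^2)$,
$$\frac\alpha{p(s)^2}+\int_0^s\frac{d\Gamma}{G^2}=I\quad(0\le s\le1),\qquad \frac{\beta v}{g^2}+\int_0^1\frac{d\Gamma}{G^2}\le I. \tag{10}$$
When $\beta>0$, the second relation is an equality by (3). Integrating the first relation against $p(s)\,ds$ and adding $g$ times the second gives
$$\int\frac{d\Gamma}G+\frac{\beta v}g+\alpha\int\frac1p=I\,G(0). \tag{11}$$
Note also that $\sqrt I\,G(0)=\sqrt\alpha+\kappa_j\sqrt v$.

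*Lower bound.* Let $n$ be any positive allocation of total mass $G(0)$, and let $\nu$ be the profile from Lemma A.4(ii). Use $1/x\ge2/x_0-x/x_0^2$ on each term of $J(n,\nu)$. Compare $G_t$ with $G(s)$ for $s$ in bin $t$, compare $n_u$ with $\omega p(u\omega)$ for $u<K$, and compare $n_K$ with $g$.

Because $p$ is nondecreasing, $\omega\sum_{u<K}1/p(u\omega)\ge\int1/p$. The positive terms therefore total at least $2IG(0)$, by (11). By (10), the negative terms total at most $I\sum_un_u=IG(0)$ in absolute value. Thus $J(n,\nu)\ge IG(0)$, and $R_j\ge IG(0)^2$ by homogeneity.

*Upper bound.* First, $1/G\le1+W$. This is clear before $s_0$, and equality holds on the middle interval. After $s_1$,
$$(1-s)\Big(\frac1G-1\Big)=\frac{(G-g)(1-G)}{p(1)\,G}.$$
The right side increases in $G$ up to $\sqrt g=G(s_1)$. It is therefore largest at $s_1$, which proves the inequality there too.

For allocation (4), $G_t=G((t-1)\omega)$ for $1\le t\le K$. Lemma A.4(iii) gives
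$$\Phi(n)\le v+\int W\,d\Gamma=\int\frac{d\Gamma}G.$$
Also $n_K\ge g$, and Cauchy–Schwarz gives $\alpha\Psi(n)\le In_0+\alpha\int1/p$. By (11), $\max_\nu J\le IG_0$, where $G_0=G(0)+n_0$ is the total mass. Since $\sqrt I\,n_0=\omega\sqrt\alpha$,
$$\sqrt\alpha+\kappa_j\sqrt v\le\sqrt{R_j}\le\sqrt I\,G_0=(1+\omega)\sqrt\alpha+\kappa_j\sqrt v. \tag{12}$$
Multiply by $\sqrt{c_j}$ and sum over $j$, using $c_0\alpha_0=2$ and $c_1\alpha_1=1$. ∎

*Proof of Proposition 7.1.* Keep the notation of the preceding proof, and choose shares $\pi'_j$ proportional to $\sqrt{c_jI}\,G_0$.

*Design.* In wedge $j$, put $m=(N-6)\pi'_j/G_0$. Cut $(0,G_0]$ at $n_K$ and at $1$ into at most three intervals. To an interval of length $L$, assign $\lceil mL\rceil$ people, with independent labels $x$ uniform on that interval. This uses at most $N$ people in total. A person with $G_{u+1}<x\le G_u$ goes to arm $u$.

For a function $F$ of the label and the observed outcomes, estimate $\int\mathbb EF\,dx$ by summing, over the intervals, $L$ times the sample mean of $F$. This is unbiased. Its variance is at most $m^{-1}\int\mathbb E(F-c)^2dx$ for any deterministic $c$ that is constant on each interval.

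*Estimating $a$.* Put $G'_t=1/(1+W_t)\le G_t$ and $n'_t=G'_t-G'_{t+1}$. Let $k$ be the last index with $W_k=0$, so that $G'_k=1$ and $n'_t>0$ for $t\ge k$. Build the $\psi_t$ of Proposition 4.1 from $n'$. Set $F=\psi_t$ when $G'_{t+1}<x\le G'_t$, and $F=0$ when $x>1$. This is observable because $G'_t\le G_t$.

By (2), $\int\mathbb EF\,dx=a$. For this allocation, $y_ty_{t+1}/n'_t=(1/W_t-1/W_{t+1})^{-1}$ for $t>k$, and $y_k=0$. So (2), $\mathbb EA_t^2\le1$, and Lemma A.4(iii) give
$$\int_0^1\mathbb E(F-a)^2dx\le v+\int W\,d\Gamma=\int\frac{d\Gamma}G.$$

*Estimating $b-\gamma a$.* Take $F=\omega B_u/n_u$ in arms $u<K$ and $F=-\gamma\bar A/n_K$ in arm $K$. Centering only on $(0,n_K]$ and using $\mathbb EB_u^2\le1$ bounds the variance by $(\Psi(n)+\gamma^2v/n_K)/m$.

As in the preceding upper bound, wedge $j$ contributes at most $c_jIG_0/m=c_jIG_0^2/\{(N-6)\pi'_j\}$ to (5). Summing over $j$ and using (12) proves the claim. ∎
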